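# Expanding bottleneck capacity under monotone costs in $O(m\log m)$ expected oracle steps

Claude

*Autonomous unpublished manuscript*

**Abstract:** The bottleneck capacity expansion problem asks how to spend a budget on $m$ elements so that some member of a given family, such as a path, a matching or a cut, has the largest possible minimum capacity. For linear costs, it can be solved with $O(m\log m)$ min-sum computations. This paper proves that the same bound holds in expectation for all nondecreasing left-continuous costs. We use real arithmetic, and we assume that one can evaluate the costs and their right limits and solve the budget equation of any single set. The algorithm is randomized and always exact, and its remaining work is polynomial in $m$. In this model, any algorithm whose number of oracle calls is bounded in terms of $m$ must solve $\Omega(m)$ budget equations, even for paths. So our number of steps is optimal up to a logarithmic factor. We also give families on which the discrete Newton method takes $\Omega(m^2)$ iterations.

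**Keywords:** bottleneck capacity expansion; maximum capacity path; nonlinear costs; discrete Newton method; oracle complexity

**Mathematics Subject Classification:** 68Q25, 68W20, 90C27

## 1. Introduction

The capacity of many systems is that of their weakest component. The standard example is a route in a network, whose capacity is the least capacity of its arcs. Improving such a system involves two linked decisions: which route to use, and how far to raise it.

In general, let $E$ be a set of $m$ elements and let $F$ be a nonempty family of nonempty subsets of $E$, called members. Each element $e$ has a capacity $c_e$ and a finite upper bound $c^u_e$. Increasing its capacity by $x$ costs $b_e(x)$, where $b_e$ is nondecreasing and $b_e(0)=0$. For a budget $B\ge0$, the bottleneck capacity expansion problem (BCEP) is

$$\max\Big\{\max_{f\in F}\min_{e\in f}(c_e+x_e)\ :\ \sum_{e\in E}b_e(x_e)\le B,\ \ 0\le x_e\le c^u_e-c_e\ \ \forall e\in E\Big\}.\tag{1.1}$$

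Whether a given capacity can be reached is a min-sum problem over $F$. The basic question is how many min-sum problems are needed to find the exact optimum.

### 1.1. Literature review on capacity expansion problems

Yang and Zhang [13] studied capacity expansion on networks. For general families with linear costs, Zhang, Yang and Lin [15] gave a binary search algorithm, and Zhang and Liu [14] gave an oracle strongly polynomial Newton algorithm. Burkard, Klinz and Zhang [1] treated general monotone costs and obtained a strongly polynomial number of steps for a subclass of these problems.

Tayyebi and Deaconu [11] formulated the path version for arbitrary nondecreasing costs, and solved it for fixed and for linear costs. They proposed approaching the optimum from both sides, and asked how this compares with the customary methods. They also named matching and cut expansion as further problems.

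The linear case reduces to linear fractional combinatorial optimization. There the discrete Newton method takes $O(m^2\log m)$ iterations [10, 12], and the accelerated method of Dadush, Koh, Natura and Végh [3] takes $O(m\log m)$. These analyses use the concavity of the parametric cost. Megiddo's parametric search [9] needs to locate the sign changes of the cost differences that it compares. General monotone costs give no concavity, and their differences can change sign arbitrarily often. We know of no published bound polynomial in $m$ alone for this case.

### 1.2. Our contribution

We solve (1.1) for every family and all nondecreasing left-continuous costs. Left continuity ensures that the optimum is attained, and it allows fixed charges. The algorithm works with real numbers and has three subroutines: a min-sum solver, a solver for the budget equation of a single set, and the evaluation of a cost and its right limit. A *step* consists of a constant number of min-sum computations and set equations, together with $O(m)$ calls that involve only one element. In this model we prove the following.

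- A randomized algorithm always finds the exact optimum. It takes $O(m\log m)$ steps in expectation and $O(m^2)$ in the worst case, plus polynomially many arithmetic operations (Theorem 4.4).
- Every always-correct algorithm needs $\Omega(m)$ expected steps on some path instance (Theorem 4.6). This bound counts set equations, not min-sum computations.
- On a suitable family with continuous piecewise-linear costs, the discrete Newton method takes more than $m^2/16$ iterations (Theorem 4.7).

As an application, consider a road network in which every added lane has a fixed charge, resurfacing has economies of scale, and land becomes dearer as a road widens. The resulting costs are neither continuous, convex nor concave. Our bound does not depend on their shapes or on their numbers of pieces.

Section 2 states the model and the basic operations. Section 3 approximates the costs at the optimum to a prescribed accuracy. Section 4 gives the exact algorithm and the lower bounds. Section 5 concludes.

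## 2. Problem statement

For $y\in\mathbb R^E$ and $S\subseteq E$, write $y(S)=\sum_{e\in S}y_e$. Raising $e$ to a level $z\le c^u_e$ costs
$$g_e(z)=b_e(\max\{0,z-c_e\}).$$
Let $g(z)$ be the vector of these costs, let $g(z+)$ be its right limit, and put $g_S(z)=\sum_{e\in S}g_e(z)$. It suffices to raise one member to a common level. So the optimal value $z^*$ of (1.1) is the largest $z$ such that some $f\in F$ has $g_f(z)\le B$ and $z\le c^u_e$ for all $e\in f$.

**Assumption 1.** *We know numbers $z_0<z^*<z_1$, and $c^u_e\ge z_1$ for all $e$.*

This is arranged in $O(\log m)$ steps, as in the first phase of [11]. A binary search over $\min_e c_e$ and the upper bounds either finds that the largest of them is feasible, hence optimal, or finds consecutive values with $z_0\le z^*<z_1$. Elements with $c^u_e<z_1$ are useless above $z_0$, so we discard them and the members containing them. The second paragraph of the proof of Lemma 2.1 then decides whether some level above $z_0$ is feasible.

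The three subroutines are as follows.

- **(O1)** Given nonnegative weights on $E$, return a member of minimum weight.
- **(O2)** Given $S\subseteq E$ and $\beta\in\mathbb R$, return $\lambda(S,\beta)$, the largest $z\in[z_0,z_1]$ with $g_S(z)\le\beta$. Return $z_0$ if there is none.
- **(O3)** Given $e$ and $z$, return $g_e(z)$ or $g_e(z+)$.

Subroutine (O2) is just the expansion problem for a family with the single member $S$. Subroutine (O1) can be restricted to the members contained in a set $A$ by giving every other element a weight above the total weight of $A$. Arithmetic operations and comparisons on real numbers have unit cost.

**Lemma 2.1.** *One step decides whether a given $z\in[z_0,z_1]$ is less than, equal to, or greater than $z^*$. In the case of equality it also gives an optimal member.*

*Proof.* The endpoints are settled by Assumption 1. For other $z$, we have $z>z^*$ exactly when $\min_f g_f(z)>B$. If this fails, the minimizing member is feasible at $z$.

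It remains to decide whether some level above $z$ is feasible. Put $u=g(z+)$ and $\mu=\min_f u(f)$. The answer is yes if $\mu<B$, and no if $\mu>B$. If $\mu=B$, it is yes exactly when some member of weight $B$ consists of elements whose costs are constant just to the right of $z$. These are the elements with $\lambda(\{e\},u_e)>z$, so one more call of (O1) decides the question. □

We call this *testing* $z$. Whenever a test finds $z=z^*$, the whole computation stops. All later statements about the outcome of a procedure assume that this has not happened.

Since $\min_f g_f(z^*)\le B\le\min_f g_f(z^*+)$, the segment from $g(z^*)$ to $g(z^*+)$ contains a vector $y^*$ with $\min_f y^*(f)=B$. For the analysis, fix such a vector and a member $f^*$ with $y^*(f^*)=B$. This member is optimal. Put
$$D(f)=y^*(f)-B\ge0\qquad(f\in F).$$
Monotonicity gives
$$g(z+)\le y^*\quad\text{for }z<z^*,\qquad\qquad y^*\le g(z)\quad\text{for }z>z^*.\tag{2.1}$$
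The vectors $g(z+)$ with $z<z^*$ are called *lower vectors*. They form a chain in the componentwise order.

Our algorithms maintain a lower vector $y$, a set $A\subseteq E$ of *active* elements, and a number $\Delta>0$. With the unknown residual $r=y^*-y\ge0$, the invariant is
$$f^*\subseteq A,\qquad r(A)\le\Delta.\tag{2.2}$$
It holds for $y=g(z_0+)$, $A=E$ and $\Delta=g_E(z_1)$. Afterwards $y$ only increases, while $A$ and $\Delta$ only decrease. To *delete* an element is to remove it from $A$.

To *probe* a pair $(S,\beta)$, compute $z=\lambda(S,\beta)$ and test it. If $z>z^*$, the answer is *low*. If $z<z^*$, the answer is *high*, and we replace $y$ by the larger of $y$ and $g(z+)$.

**Lemma 2.2.** *A low answer implies $y^*(S)\le\beta$. After a high answer, $y^*(S)\ge y(S)\ge\beta$.*

*Proof.* In the first case $g_S(z)\le\beta$. In the second case $g_S(z')>\beta$ for all $z'\in(z,z_1]$, so $g_S(z+)\ge\beta$. Now apply (2.1). □

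Two probes are used repeatedly.

- A *bisection* probes $(A,\,y(A)+\Delta/2)$ and then halves $\Delta$. Either answer preserves (2.2).
- A *Newton step* on $f\in F$ probes $(f,B)$. Since $\lambda(f,B)\le z^*$, the answer is high. Afterwards $y(f)\ge B$, and hence $r(f)\le D(f)$.

An active element is *large* if $y_e\ge2\Delta$, and *small* otherwise. A large element stays large while it is active. A small element satisfies $y^*_e<3\Delta$.

**Lemma 2.3.** *For a large element $e$, one step either shows that $e\notin f^*$, or finds a member $f\subseteq A$ with $e\in f$ and $D(f)\le\Delta$.*

*Proof.* Lower the weight $y_e$ by $2\Delta$ and minimize over the members contained in $A$. If $e\in f^*$, the minimum is at most $B-2\Delta$. So a larger minimum shows that $e\notin f^*$.

Otherwise the minimizer $f$ contains $e$, because every member in $A\setminus\{e\}$ has weight at least $B-\Delta$. Hence $y(f)\le B$, and $D(f)\le r(f)\le\Delta$. □

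We call this *forcing* $e$. In the first outcome, $e$ is deleted.

All randomization rests on the following halving argument, of a kind familiar from randomized linear programming [2].

**Lemma 2.4.** *Suppose that a set $Z(y)\subseteq E$ is assigned to each lower vector and grows with $y$. Let $\emptyset\ne C\subseteq E$. Then more than half of the elements $e\in C$ have this property: every $Z(y)$ that contains $e$ contains at least $\lceil|C|/2\rceil$ elements of $C$.*

*Proof.* The sets $Z(y)$ form a chain, so they are initial segments of some linear order on $E$. Take the elements of $C$ in positions $\lceil|C|/2\rceil,\dots,|C|$ of the induced order. □

An execution of a loop body that chooses $e$ uniformly from $C$ is a *pass*. The pass is *good* if $e$ has the property in Lemma 2.4.

## 3. Prescribed accuracy

This section shows how to reduce $\Delta$ by a very large factor. Bisection alone pays for every bit of accuracy. We shall pay only for the scales at which some subset has cost close to $B$ or to zero.

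Put $d=m+1$ and $M=2d+1$. An *excess* is a number $y^*(S)-\beta$ with $S\subseteq E$ and $\beta\in\{0,B\}$. The following is a variant of a lemma of Goemans; see [10].

**Lemma 3.1.** *Consider intervals of the form $[a,Ma]$, with $a>0$ and pairwise disjoint interiors. Fewer than $4d$ of them contain an excess.*

*Proof.* Otherwise, take every second such interval in decreasing order. This gives positive excesses $\xi_1,\dots,\xi_{2d}$ with $\xi_{i+1}\le\xi_i/M$. Write $\xi_i=v_i\cdot(y^*,-B)$ with $v_i\in\{0,1\}^d$.

There are $M^{2d}$ sequences $\kappa\in\{0,\dots,M-1\}^{2d}$, but $\sum_i\kappa_iv_i$ takes at most $(2dM)^d<M^{2d}$ values. Subtracting two sequences with the same sum gives a nontrivial integer relation $\sum_i\mu_i\xi_i=0$ with $|\mu_i|\le M-1$. If $i$ is the first index with $\mu_i\ne0$, then
$$\xi_i\le(M-1)\sum_{j=i+1}^{2d}\xi_j\le (M-1)\,\xi_i\sum_{j=1}^{2d-i}M^{-j}<\xi_i,$$
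a contradiction. □

Algorithm 1 attempts to reach an accuracy $\tau$ directly, however small $\tau$ is. A Newton step on a member $f$ with $D(f)\le\tau$ makes all elements of $f$ accurate. If $f$ was forced through a random element, this is likely to make half of the candidates accurate as well. A test above $z^*$ certifies that it has done so.

**Algorithm 1.** Attempting a prescribed accuracy.

> **Input:** The state $(y,A,\Delta)$ and a number $\tau>0$.
> **Output:** Success, or a witness $(S,\beta)$.
>
> Set $C=A$. While $C\ne\emptyset$, do the following.
>
> 1. Choose $e\in C$ uniformly at random.
> 2. If $e$ is small, set $(S,\beta)=(\{e\},0)$. Otherwise force $e$. If forcing deletes $e$, remove it from $C$ and end the pass. If forcing gives a member $f$, set $(S,\beta)=(f,B)$.
> 3. Probe $(S,\beta+\tau)$. If the answer is high, return the witness $(S,\beta)$.
> 4. If line 2 gave a member $f$, make a Newton step on $f$.
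> 5. Compute $t_a=\lambda(\{a\},y_a+2\tau)$ for all $a\in C$. Let $C'$ consist of the $\lceil|C|/2\rceil$ elements with the largest $t_a$.
> 6. Test $\min_{a\in C'}t_a$. If it exceeds $z^*$, remove $C'$ from $C$. In either case remove $e$ from $C$.
>
> Return success.

**Lemma 3.2.** *A witness of Algorithm 1 satisfies $\tau\le y^*(S)-\beta\le3\Delta$. On success, $r(A)\le2m\tau$. There are at most $m$ passes, each taking $O(1)$ steps. At most $1+\log_2m$ of them are good and delete nothing, where goodness refers to $Z(y)=\{a:y^*_a-y_a\le\tau\}$.*

*Proof.* The lower bound on a witness follows from Lemma 2.2. The upper bound follows from Lemma 2.3 or from the smallness of $e$.

After line 4, we have $\beta\le y(S)\le y^*(S)\le\beta+\tau$. Since $e\in S$, this gives $r_e\le\tau$. Every other element removed in line 6 has $t_a>z^*$, and so $r_a\le2\tau$ by (2.1). Residuals never increase, so on success $r_a\le2\tau$ for all $a\in A$. Every pass that does not return shrinks $C$, so there are at most $m$ passes.

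Consider a good pass that reaches line 5. Since $e\in Z(y)$, at least $\lceil|C|/2\rceil$ elements of $C$ lie in $Z(y)$. Each of them satisfies $g_a(z^*)\le y^*_a\le y_a+2\tau$, and hence $t_a\ge z^*$. The tested value is therefore at least $z^*$. So either the computation stops or $C$ is at least halved. The last assertion follows. □

A failed attempt is also useful, because it exhibits one of the few scales of Lemma 3.1. Algorithm 2 records this scale as an intermediate target. In this way no scale causes more than one failure.

**Algorithm 2.** Reducing the error by a factor $M^J$.

> **Input:** The state $(y,A,\Delta)$ and an integer $J\ge1$.
> **Output:** A state in which $\Delta$ is at most $M^{-J}$ times its initial value.
>
> Fix $\Delta_i=\Delta M^{-i}$ for $0\le i\le J$. Set $j=0$ and $K=\{J\}$. While $j<J$, do the following.
>
> 1. Let $k$ be the least element of $K$ greater than $j$.
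> 2. If $k>j+1$, bisect until $\Delta\le\Delta_j/3$, and run Algorithm 1 with $\tau=\Delta_{k-1}$.
> 3. If line 2 gave a witness $(S,\beta)$, find $i\in\{j+1,\dots,k-1\}$ with $\Delta_i\le y^*(S)-\beta\le\Delta_{i-1}$, by binary search with the probes $(S,\beta+\Delta_i)$. Add $i$ to $K$.
> 4. Otherwise set $\Delta=\min\{\Delta,2m\Delta_{k-1}\}$, bisect until $\Delta\le\Delta_k$, and set $j=k$.

**Lemma 3.3.** *Algorithm 2 preserves (2.2) and ends with $\Delta\le\Delta_J$. If $N$ of the intervals $[\Delta_i,\Delta_{i-1}]$ contain an excess, it makes at most $2N+1$ iterations. Each iteration uses at most one run of Algorithm 1 and $O(\log m+\log J)$ other steps.*

*Proof.* Every iteration starts with $\Delta\le\Delta_j$. Line 4 preserves (2.2): for $k>j+1$ this follows from Lemma 3.2, and for $k=j+1$ its first assignment changes nothing. The bisections in one iteration reduce $\Delta$ by a factor $O(mM)$, so there are $O(\log m)$ of them.

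By Lemma 3.2, the excess of a witness lies in $[\Delta_{k-1},\Delta_j]$. Hence line 3 succeeds with $O(\log J)$ probes. The index that it finds lies strictly between $j$ and $k$, so it is not yet in $K$. Thus line 3 is executed at most $N$ times. Each execution of line 4 advances $j$ to another element of $K$, so there are at most $N+1$ of these. □

## 4. Exact solution

Algorithm 2 needs a target accuracy, and no accuracy depending only on $m$ suffices for real data. The gaps between scales can be arbitrarily long. To cross them, we collect linear equations that hold for all nearly optimal members. Obtaining such equations by Diophantine approximation is a classical idea [4, 5]; see also [6]. We use two known results.

**Simultaneous approximation [7].** Given $\alpha\in\mathbb Q^d$ and rational $\eta\in(0,1)$, one can find in polynomial time an integer $q$ and a vector $v\in\mathbb Z^d$ such that $1\le q\le2^{d(d+1)/4}\eta^{-d}$ and $\|q\alpha-v\|_\infty\le\eta$.

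Put $Q=2^{d^2}(8d)^d$. For a real vector $\alpha\in[-1,1]^d$, we first round its entries to within $1/(8dQ)$ by comparisons, and then take $\eta=1/(8d)$. In a number of operations polynomial in $d$, this gives
$$1\le q\le Q,\qquad\|q\alpha-v\|_\infty\le\frac1{4d}.\tag{4.1}$$

**Linear programming with an arbitrary objective [4].** Suppose that a polytope is given by inequalities of total encoding length polynomial in $d$. Then a linear function can be maximized over it in a number of operations polynomial in $d$, independently of the objective. The method of [4] uses the objective only through arithmetic operations and comparisons, so its entries may be real.

Index $\mathbb R^d$ by $E$ and one additional coordinate. For a member $f$, let $\chi(f)$ be its incidence vector followed by a 1. Then $\chi(f)\cdot(y,-B)=y(f)-B$. Besides $(y,A,\Delta)$, we maintain a subspace $L\subseteq\mathbb R^d$ such that
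$$w_e=0\ \text{ for all }w\in L,\ e\in E\setminus A,\qquad\chi(f)\in L\ \text{ for all members }f\subseteq A\text{ with }D(f)\le\Delta.\tag{4.2}$$
Initially $L=\mathbb R^d$. Whenever an element $e$ is deleted, the equation $w_e=0$ is added to $L$. Deletions and decreases of $\Delta$ therefore preserve (4.2). Let $\pi_L$ denote the orthogonal projection onto $L$.

We say that $e$ is *certified* with respect to a subspace $L_0$ if
$$\text{some }w\in L_0\cap[0,1]^d\text{ satisfies }w_e=1\text{ and }w\cdot(y,-B)\ge0.\tag{4.3}$$
This is decided by a linear program of the kind above, without any subroutine call. For fixed $L_0$, the set of certified elements grows with $y$, so Lemma 2.4 applies to it.

**Algorithm 3.** Solving problem (1.1).

> **Input:** An instance satisfying Assumption 1.
> **Output:** The optimal value and an optimal member, returned as soon as any test finds $z=z^*$.
>
> Set $y=g(z_0+)$, $A=E$, $\Delta=g_E(z_1)$ and $L=\mathbb R^d$. Let $J$ be the least integer with $M^J\ge3d^3Q$. Repeat the following four phases.
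>
> **Phase I.** Let $L_0$ be the current $L$, and let $A_0$ be the current set of large elements. While $A\cap A_0$ has elements not certified with respect to $L_0$, choose one of them uniformly and force it. If this gives a member, make a Newton step on that member.
>
> **Phase II.** Compute $h=B-\min\{y(f):f\in F,\ f\subseteq A\}$, and $t_e=\lambda(\{e\},y_e+h)$ for all $e\in A$. Locate $z^*$ among the values $t_e$ by binary search with tests. Delete all $e$ with $t_e<z^*$. Set $\Delta=\min\{\Delta,mh\}$.
>
> **Phase III.** Run Algorithm 2 with parameter $J$.
>
> **Phase IV.** Compute $p=\pi_L(y,-B)$. If $\|p\|_\infty\ge2Q\Delta$, find $q$ and $v$ satisfying (4.1) for $\alpha=p/\|p\|_\infty$, and add the equation $v\cdot w=0$ to $L$.

One execution of the four phases is a *round*. For its analysis, define at the start of the round
$$p^*=\pi_{L_0}(y^*,-B),\qquad\rho=\max\big(\{\|p^*\|_1\}\cup\{y^*_e:e\text{ is small}\}\big).$$
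The algorithm does not know $\rho$, which can be arbitrarily small compared with $\Delta$. The first two phases nevertheless reach this scale.

**Lemma 4.1.** *Phase I has at most $m$ passes, and at most $1+\log_2m$ of them are good and delete nothing. Phase II preserves (2.2) and ends with $0<\Delta\le m^2\rho$.*

*Proof.* Suppose that forcing $e$ gives a member $f$. By Lemma 2.3 and (4.2), we have $\chi(f)\in L\subseteq L_0$. After the Newton step, $w=\chi(f)$ certifies $e$. So every pass removes its element from the candidates, and a good pass without a deletion removes at least half of them.

We claim that $r_e\le\rho$ for all $e\in A$ after Phase I. If $e\notin A_0$, then $r_e\le y^*_e\le\rho$. Otherwise take $w$ as in (4.3). Since $w\ge0$ and $r\ge0$,
$$r_e\le w\cdot(r,0)=w\cdot(y^*,-B)-w\cdot(y,-B)\le w\cdot p^*\le\|p^*\|_1\le\rho.$$
Every member $f\subseteq A$ has $y(f)\ge B-r(A)$, and $y(f^*)\le B$. Hence $0\le h\le m\rho$.

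For $e\in f^*$, we have $r_e\le r(f^*)=B-y(f^*)\le h$. Thus $g_e(z^*)\le y_e+h$, so $t_e\ge z^*$ and $e$ is not deleted. If some $t_e$ equals $z^*$, the binary search finds it and the computation stops. Otherwise every retained element has $t_e>z^*$, and hence $r_e\le h$. This proves (2.2) and the bound $\Delta\le m^2\rho$.

Finally, suppose that $h=0$. At the level $t=\min_{e\in f^*}t_e\ge z^*$, we have $g_{f^*}(t)\le y(f^*)\le B$. So $t=z^*$, and the computation stops. Therefore $h>0$ whenever it continues. □

**Lemma 4.2.** *If Phase IV adds an equation, then (4.2) is preserved and $\dim L$ decreases.*

*Proof.* Let $f\subseteq A$ be a member with $D(f)\le\Delta$. As $\chi(f)\in L$,
$$|p\cdot\chi(f)|=|y(f)-B|=|D(f)-r(f)|\le\Delta.$$
By (4.1),
$$|v\cdot\chi(f)|\le\frac14+\frac{Q\Delta}{\|p\|_\infty}\le\frac34.$$
The left-hand side is an integer, so it is zero. On the other hand, $\alpha\in L$ and $v\cdot\alpha\ge q\|\alpha\|_2^2-\tfrac14>0$. So the new equation does not hold on all of $L$. □

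**Lemma 4.3.** *Algorithm 3 stops within $3d$ rounds.*

*Proof.* Consider a completed round without deletions. In this round $L=L_0$ until Phase IV. By Lemmas 4.1 and 3.3, Phase III ends with
$$\Delta\le\frac{m^2\rho}{3d^3Q}\le\frac{\rho}{3dQ}.$$

Suppose first that $\rho=y^*_e$ for an element $e$ that was small at the start of the round. Then now $y_e\ge\rho-\Delta\ge2\Delta$, so $e$ has become large.

Otherwise $\rho=\|p^*\|_1$. The vectors of $L$ vanish on $E\setminus A$, so $\|p-p^*\|_2\le r(A)\le\Delta$. Therefore
$$\|p\|_\infty\ge\rho/d-\Delta\ge2Q\Delta,$$
and Phase IV decreases $\dim L$.

So every completed round deletes an element, makes a small element large, or decreases $\dim L$. These events occur at most $m$, $m$ and $d$ times, respectively. □

**Theorem 4.4.** *Let the costs be nondecreasing and left-continuous, and let (O1)–(O3) be available. Algorithm 3 always solves problem (1.1) exactly. It takes $O(m\log m)$ steps in expectation and $O(m^2)$ steps in every execution. The number of further arithmetic operations and comparisons is polynomial in $m$.*

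*Proof.* The algorithm stops by Lemma 4.3, and its answer is correct by Lemma 2.1.

Since $\Delta$ never increases, the intervals $[\Delta_i,\Delta_{i-1}]$ of all runs of Algorithm 2 have pairwise disjoint interiors. By Lemma 3.1, fewer than $4d$ of them contain an excess. Lemmas 3.3 and 4.3 then bound the total number of iterations of Algorithm 2 by $8d+3d$. Since $J=O(d^2)$, all steps outside the passes number $O(m\log m)$.

Algorithm 1 and Phase I are run $O(m)$ times in total. Each run has at most $m$ passes, which gives the worst-case bound. At most $m$ passes delete an element. So, by Lemmas 3.2 and 4.1, every execution has $O(m\log m)$ good passes. Conditionally on the past, each pass is good with probability greater than $1/2$. The expected number of passes is therefore at most twice the expected number of good passes.

Finally, $L$ is defined by at most $2d$ integer equations, whose coefficients have absolute value at most $Q+1$. Hence the projections, the linear programs (4.3) and the approximations (4.1) take polynomially many operations. □

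The theorem covers the general path model of [11], as well as the two families proposed there.

**Corollary 4.5.** *Suppose that the costs are nondecreasing and left-continuous, and that (O2) and (O3) are available. On a network with $m$ arcs, the expansion problems for $st$-paths, perfect matchings and $st$-cuts can be solved exactly with an expected $O(m\log m)$ shortest path, minimum weight perfect matching and minimum cut computations, respectively.*

### 4.1. Theoretical comparison

We first show that a linear number of steps is unavoidable. The network below is known to the algorithm, so (O1) gives it no information.

**Theorem 4.6.** *Let $m=2k+1$ with $k\ge16$, and let $T$ be any positive integer. There is a network with $m$ arcs that has the following property. Suppose that a randomized algorithm makes at most $T$ calls of (O2) and (O3), and that fewer than $k/4$ of them are equations whose set is an $st$-path. Then, for some continuous, strictly increasing, piecewise-linear costs, it fails to return an optimal path with probability greater than $1/3$.*

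*Proof.* The network is one arc $e_0$ followed in series by $k$ pairs of parallel arcs. All initial capacities are zero, and $B=k+1$. We construct random costs, so it suffices to consider a deterministic algorithm.

*The costs.* Put $N=T+1$ and $H=k+3$. Choose $\varepsilon>0$ with $4mH\varepsilon kN\le0.01$. We work in $\mathbb R\times\mathbb R^E$, where the first coordinate is the level and the others are costs. Let $P_0$ be the all-ones vector $\mathbf 1$. For the stages $i=1,\dots,kN$, let $P_i=P_{i-1}+\varepsilon^i\xi_i$, where $\xi_i$ is built from independent random choices as follows.

- Its level coordinate is uniform in $[0,1]$.
- Both arcs of pair $j$ receive the same number $\theta_{ij}$, uniform in $[0,1]$. The arc $e_0$ receives $-\sum_j\theta_{ij}$.
- If $i=jN$, the stage is *decisive*. A fair coin selects one arc of pair $j$, the *loser*. It receives an additional amount, uniform in $[1,2]$.

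Put $P_i^\pm=P_i\pm2H\varepsilon^{i+1}\mathbf 1$. Since $\|\xi_i\|_\infty\le H$ and $2H\varepsilon<1$, the sequence
$$0,\ P_0^-,\ \dots,\ P_{kN}^-,\ P_{kN}^+,\ \dots,\ P_0^+$$
increases strictly in every coordinate. We take the polygonal line through it as the graph of $g$, with all upper bounds equal to $1+2H\varepsilon$. At the point $P_{kN}$, the path avoiding all losers costs exactly $B$, and every other path costs more. So this path is the unique optimum.

*One call.* We may ignore equations with an empty set. Any other call asks where the line meets a hyperplane on which either the level or the cost of a set $S$ is fixed. Say that the call *enters* stage $i$ if the meeting point lies strictly between $P_i^-$ and $P_i^+$. If it does not, its answer is determined by $P_0,\dots,P_i$.

Reveal the stages to the algorithm in order, starting with stage 0. Whenever the current call enters the last revealed stage, it *triggers* the revelation of the next one. To enter the new stage $i$, the call needs the level coordinate of $\xi_i$, or the number $\xi_i(S)$, to lie in a predetermined interval of length at most $4mH\varepsilon$.

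The coefficient of $\theta_{ij}$ in $\xi_i(S)$ is the number of arcs of pair $j$ in $S$, minus one if $e_0\in S$. For nonempty $S$, all these coefficients vanish only if $S$ is a path. Call stage $i$ *blocking* if the triggering call is not a path equation, or if the stage is decisive and the path contains its loser. At a blocking stage, the relevant number contains a uniform variable with a nonzero integer coefficient. So the call enters that stage with probability at most $4mH\varepsilon$. Except with probability $0.01$, no call enters a blocking stage that it has triggered.

*Counting calls.* Outside this exceptional event, a call that is not a path equation triggers at most one stage. Since $N>T$, every fully revealed block $(j-1)N+1,\dots,jN$ contains a stage triggered by a path equation. If stage $jN$ is blocking, this equation triggers nothing in later blocks. So the number of path equations is at least the number of blocking decisive stages.

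Conditionally on the past, a decisive stage is blocking with probability at least $1/2$. By Hoeffding's inequality, all stages are therefore revealed with probability at most $0.01+e^{-k/8}<0.15$. If the last stage is not revealed, the returned path contains its loser with probability $1/2$. The probability of failure is thus at least $0.425$. □

Consider an always-correct algorithm that takes at most $s$ expected steps on every instance. If we interrupt it after $3s$ steps, it fails with probability at most $1/3$. Theorem 4.6 therefore gives $s=\Omega(m)$.

We next consider the discrete Newton method. At the level $z$, it finds a member $f$ minimizing $g_f(z)$ and moves to $\lambda(f,B)$. It never looks above the optimum.

**Theorem 4.7.** *For $m=4k$ with $k\ge2$, there are a family, continuous piecewise-linear nondecreasing costs, and a feasible starting level for which the discrete Newton method takes at least $k(k+1)$ iterations.*

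*Proof.* Take elements $p_t,q_t,a_t,s_t$ for $0\le t<k$, and let $B=2$. The members $f_0,\dots,f_{N-1}$, where $N=k(k+1)$, are arranged in blocks $i=0,\dots,k-1$. For $n=i(k+1)+t$, put
$$f_n=\{p_t,\ q_{(t+i)\bmod k},\ a_i\}\quad\text{if }0\le t<k,\qquad\qquad f_n=\{s_i\}\quad\text{if }t=k.$$
Call the elements $p_t$ and $q_t$ *ordinary*. Each occurs once in every block. Two members share at most one ordinary element, and consecutive members share none.

Let $\gamma=1/8$ and $\delta_i=\gamma^{(i+1)(k+1)}$. Define the costs at the levels $n=0,\dots,N+1$ as follows, and interpolate linearly.

- The cost of $a_i$ is always $2\delta_i$.
- An ordinary element costs $1-\delta_i$ at level $n$ if it belongs to $f_{n-1}$ and this member lies in block $i$. Otherwise it costs $1-\gamma^\nu$, where $\nu\ge n$ is the next index of a member containing it. If there is no such index, it costs 1.
- If $f_\nu=\{s_i\}$, then $s_i$ costs $2-\gamma^\nu$ for $n\le\nu$, costs 2 for $n=\nu+1$, and costs 3 afterwards.

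These costs are nonnegative and nondecreasing. To obtain the form (1.1), add 1 to all levels and let the costs grow linearly from zero on $[0,1]$. We keep the unshifted levels and start the method at 0.

At level $n<N$, every ordinary element outside $f_n$ costs at least $1-\gamma^{n+1}$. If $f_n$ is a triple, it costs at most $2-2\gamma^n+2\gamma^{n+2}$, while every other member costs at least $2-\gamma^n-\gamma^{n+1}$. If $f_n$ is a singleton, it costs $2-\gamma^n$, while every other member costs at least $2-2\gamma^{n+1}$. In both cases $f_n$ is the unique minimizer.

At level $n+1$, the member $f_n$ costs exactly 2. At level $n+2$ it costs more. This is clear for a singleton. For a triple in block $i$, both ordinary elements then cost at least $1-\delta_i$, and equality can hold only for an element of the first member of block $i+1$. So it holds for at most one of them.

Hence $\lambda(f_n,B)=n+1$, and the method visits all $N$ members. □

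## 5. Conclusions

This paper studied bottleneck capacity expansion with nondecreasing left-continuous costs. Given cost evaluation and a solver for single sets, the problem reduces to an expected $O(m\log m)$ min-sum computations. This equals the bound of the accelerated Newton method for linear costs. The number of steps is within a logarithmic factor of optimal, whereas the ordinary Newton method can take quadratically many iterations.

The result concerns oracle steps and real arithmetic. The polynomial overhead from lattice reduction and linear programming is large, and we make no claim about practical running times. Three questions remain: whether the logarithmic gap can be closed, whether a nearly linear number of steps can be achieved deterministically with polynomial overhead, and whether the overhead can be made small for network families.

## References

1. R. E. Burkard, B. Klinz, J. Z. Zhang, Bottleneck capacity expansion problems with general budget constraints, *RAIRO Oper. Res.*, **35** (2001), 1–20.
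2. K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, *J. ACM*, **42** (1995), 488–499.
3. D. Dadush, Z. K. Koh, B. Natura, L. A. Végh, An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems, *Math. Oper. Res.*, **48** (2023). arXiv:2004.08634.
4. A. Frank, É. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, *Combinatorica*, **7** (1987), 49–65.
5. M. Grötschel, L. Lovász, A. Schrijver, *Geometric algorithms and combinatorial optimization*, Berlin: Springer, 1988.
6. H. Jiang, Minimizing convex functions with rational minimizers, *J. ACM*, **70** (2023).
7. A. K. Lenstra, H. W. Lenstra, L. Lovász, Factoring polynomials with rational coefficients, *Math. Ann.*, **261** (1982), 515–534.
8. J. P. Li, J. P. Zhu, The capacity expansion path problem in networks, *J. Appl. Math.*, **2013** (2013), 156901.
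9. N. Megiddo, Combinatorial optimization with rational objective functions, *Math. Oper. Res.*, **4** (1979), 414–424.
10. T. Radzik, Fractional combinatorial optimization, In: *Handbook of combinatorial optimization*, Boston, MA: Springer, 1998, 429–478.
11. J. Tayyebi, A. Deaconu, Expanding maximum capacity path under weighted sum-type distances, *AIMS Math.*, **6** (2021), 3996–4010.
12. Q. Wang, X. G. Yang, J. Z. Zhang, A class of inverse dominant problems under weighted $l_\infty$ norm and an improved complexity bound for Radzik's algorithm, *J. Global Optim.*, **34** (2006), 551–567.
13. C. Yang, J. Z. Zhang, A constrained capacity expansion problem on networks, *Int. J. Comput. Math.*, **70** (1998), 19–33.
14. J. Z. Zhang, Z. H. Liu, An oracle strongly polynomial algorithm for bottleneck expansion problems, *Optim. Methods Softw.*, **17** (2002), 61–75.
15. J. Z. Zhang, C. Yang, Y. X. Lin, A class of bottleneck expansion problems, *Comput. Oper. Res.*, **28** (2001), 505–519.
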